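# Optimal Fisher-Information Privacy for the Public Release of Datasets for Support Vector Machine Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Fisher information a published dataset must leak if it is to reproduce the support vector machine of a private one. Farokhi proved that Gaussian noise is optimal among independent additive noises when utility is replaced by noise variance. We optimize over all mechanisms with a well-defined Fisher information, and we use the error of the classifier itself. For $q$ records in a ball of radius $R\le\infty$ in $\mathbb R^p$, hinge weight $\theta$, and mean square classifier error $\delta$, the least worst-case trace of the Fisher information matrix is, up to absolute constants,
$$\frac{\theta^2qp^2}{\delta}+\frac{\theta^3q^2}{\delta^2}\min\Big\{p,\,q,\,\frac{\theta^2q^2R^2}{\delta}\Big\}^2 .$$
Every independently and identically distributed additive noise leaks more by a factor of order at least $q$. For the original variance objective, we give a mechanism that is optimal up to a constant on every domain closed under shrinking coordinates. For arbitrary continuous losses on compact domains, we express the optimum exactly through ground-state energies.

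## 1 Introduction

A published dataset lets anyone train a model, and also lets anyone try to reconstruct the records behind it. The Cramér–Rao bound limits such reconstruction in terms of the Fisher information of the release. A curator therefore wants to know how little of this information suffices for an accurate model.

Farokhi [1] posed this question for support vector machines. His main result [1, Theorem 2.4] concerns independently and identically distributed (i.i.d.) additive noise with Fisher information $\mathcal I$ and covariance $V_{nn}$. For a positive definite $\Pi$ and $\lambda>0$, it states that
$$\operatorname{Tr}(\Pi^{-1}\mathcal I)+\lambda\operatorname{Tr}(V_{nn})\tag{1}$$
is minimized by $\mathcal N(0,\Pi^{-1/2}/\sqrt\lambda)$. This leaves open whether other mechanisms do better. It also leaves open what is optimal for the classifier, since $\operatorname{Tr}(V_{nn})$ enters only through an upper bound on its error.

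This paper answers both questions. Its contributions are as follows:

- The optimal trade-off between leakage and classifier error is determined over all mechanisms, up to absolute constants and with no logarithmic gap (Theorem 2.2 and Corollary 2.3). This is the main result.
- Every i.i.d. noise, including that of [1], is shown to lose a factor of order $q$. Gaussian output perturbation with a fixed covariance can lose a power of $p$, however its mean is chosen (Proposition 2.4).
- For objective (1), Gaussian noise is optimal among all mechanisms on unrestricted data. On boxes, $\ell_r$ balls, and sparse data, one explicit non-additive mechanism is optimal up to a constant, and its gain over Gaussian noise can be of order $p$ (Theorem 2.1).
- For general losses on compact domains, the optimal value is given by an exact formula (Theorem 2.5).

### 1.1 Related Work

Additive noise of least Fisher information, and its link to Schrödinger equations, is studied in [1]–[3]. Hannun, Guo, and van der Maaten [4] compute the Fisher information of isotropic Gaussian output perturbation for twice differentiable losses. This is the closest mechanism to ours, and we use their implicit differentiation of the minimizer. Noisy encoders and Gaussian mechanisms with bounded support are analyzed in [5], [6]. The papers [4]–[6] evaluate particular mechanisms and do not identify an optimal one.

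Ke, Wang, and Zhang [7] do allow general mechanisms. Given a matrix bound on the Fisher information, they bound the error of unbiased estimates of a system parameter, and attain the bound in linear Gaussian models. Here the target is a nonsmooth function of the data, bias is allowed, and only the trace is constrained. In economics, Hébert and Woodford [8] optimize over channels with a Fisher information cost averaged over a known prior.

Differentially private support vector machines and risk minimization are treated in [9]–[11], under a different privacy constraint. Smoothing the hinge loss for privacy appears in [10], and noise shaped by the empirical covariance appears in [12]. Building a dataset with a prescribed classifier is the subject of machine teaching [13].

Our lower bounds use the van Trees inequality [14], [15]. Theorem 2.1 borrows the hardest-rectangle method and the ideal risk from [16], [17]. Theorem 2.5 combines IMS localization [18] with a separation argument of a kind used for Property A [19].

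### 1.2 Organization

Section 2 states the results, Section 3 works through two examples, and Section 4 concludes. The proofs are in the appendices.

## 2 Methodology

Throughout, $c,C>0$ are absolute constants that may change between lines, and $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 Soft Margin Support Vector Machine

The private features $x_1,\dots,x_q\in\mathbb R^p$ are the rows of a matrix $X$. As in [1], the labels $y_i\in\{-1,+1\}$ are public. Eliminating the slack variables from the program in [1] gives the classifier
$$(\alpha^*,\beta^*)=\operatorname*{argmin}_{\alpha,\beta}\ \tfrac12|\alpha|^2+\tfrac\rho2\beta^2+\sum_{i=1}^q\ell(\zeta_i),\tag{2}$$
where $\zeta_i=1-y_i(\alpha^\top x_i+\beta)$ and $\ell(\zeta)=\theta\zeta_++\frac\rho2\zeta_+^2$. The minimizer is unique, and it is characterized by
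$$\alpha=\sum_i\omega_iy_ix_i,\qquad \rho\beta=\sum_i\omega_iy_i,\qquad \omega_i\in\partial\ell(\zeta_i).\tag{3}$$
Note that $\partial\ell(0)=[0,\theta]$, and $\partial\ell(\zeta)=\{0\}$ for $\zeta<0$.

**Definition 2.1.** A *mechanism* for data $x\in\mathbb R^d$ draws $T$ from a density $\psi_x^2$, with $\psi_x\ge0$, on a $\sigma$-finite standard Borel space. It then publishes a measurable function $Z$ of $T$. We require $x\mapsto\psi_x$ to be continuously differentiable into $L^2$. The Fisher information is $\mathcal I(x)_{jl}=4\langle\partial_j\psi_x,\partial_l\psi_x\rangle$.

This is the usual notion of a regular model. It includes smooth additive noise of finite Fisher information, as well as biased, discrete, and data-dependent releases. We charge for all the information in $T$, which is at least that in $Z$. For a dataset, $d=qp$ and $\mathcal I$ refers to all records jointly, as in the treatment of correlated noise in [1].

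For a domain $\mathcal X$ and a loss $\Delta$, the extension of (1) to all mechanisms is
$$\mathcal V(\lambda)=\inf_{\text{mechanisms}}\ \sup_{x\in\mathcal X}\Big[\operatorname{Tr}(\Pi^{-1}\mathcal I(x))+\lambda\,\mathbb E_x\Delta(x,Z)\Big].\tag{4}$$

### 2.2 Independent Noise

We first keep the loss $\Delta(x,z)=|z-x|^2$ of (1). Call $\mathcal X$ *solid* if $x\in\mathcal X$ implies $(t_1x_1,\dots,t_dx_d)\in\mathcal X$ for all $t\in[0,1]^d$. For $\Pi=\operatorname{diag}(\vartheta_1,\dots,\vartheta_d)$, put $\sigma_j^2=(\lambda\vartheta_j)^{-1/2}$ and
$$\Phi=\sup_{x\in\mathcal X}\sum_{j=1}^d\min\Big\{\lambda x_j^2,\ 2\sqrt{\lambda/\vartheta_j}\Big\}.$$

**Theorem 2.1.** *For every solid $\mathcal X$, we have $\Phi/(4\pi^2)\le\mathcal V(\lambda)\le3\Phi$. The upper bound is achieved, for all such $\mathcal X$ at once, by publishing independently for each $j$*
$$Z_j=\begin{cases}x_j+\mathcal N(0,\sigma_j^2)&\text{with probability }x_j^4/(x_j^4+16\sigma_j^4),\\0&\text{otherwise.}\end{cases}$$
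*For $\mathcal X=\mathbb R^d$ and any positive definite $\Pi$, we have $\mathcal V(\lambda)=2\sqrt\lambda\operatorname{Tr}(\Pi^{-1/2})$, which the Gaussian noise of [1] attains.*

*Proof.* See Appendix A. ∎

The last assertion is a direct consequence of the van Trees inequality, and it contains [1, Theorem 2.4]. The first shows that under this loss, treating the entries jointly gains at most a constant. This changes once the loss is the error of the classifier.

### 2.3 Correlated and Data-Dependent Noise

Let $\mathcal X_R=\{X:|x_i|\le R\text{ for all }i\}$, where $R=\infty$ is allowed, and let $\Pi=I$. The loss of a published dataset $\bar X$ is
$$\Delta(X,\bar X)=|\alpha^*(\bar X)-\alpha^*(X)|^2+b\,(\beta^*(\bar X)-\beta^*(X))^2.\tag{5}$$
The *leakage* of a mechanism is $\sup_{\mathcal X_R}\operatorname{Tr}\mathcal I(X)$, and its *error* is $\sup_{\mathcal X_R}\mathbb E\Delta(X,\bar X)$.

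**Assumption 2.1.** We have $p\ge2$, $0<\rho\le\theta$, and $\theta qR^2\ge256$. Each label occurs at least $\max\{2,q/4\}$ times. The weight in (5) satisfies $0<b\le\max\{\rho,\min\{\theta,R^{-2}\}\}$.

The weight $b=\rho$ is always allowed. For $\theta\ge1$ and $R\le1$, so is $b=1$, however small $\rho$ is. Define
$$k=\min\Big\{p,\,q,\,\frac{\theta^2q^2R^2}{\delta}\Big\},\qquad J(\delta)=\frac{\theta^2qp^2}{\delta}+\frac{\theta^3q^2k^2}{\delta^2}.$$

To describe the mechanism, fix a smooth probability density $\phi$ supported in $[0,1]$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $h=\delta/(\theta q)$ and $s=\delta/(\theta^2q)$.

1. Solve (2) with $\ell$ replaced by $\ell_h(\zeta)=\int\ell(\zeta-hu)\phi(u)\,du$. Call the solution $(\alpha_h,\beta_h)$.
2. With $S=X^\top X$, form the matrices $A=\chi(S/s)$ and $B=\chi(S/(2s))$.
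3. Draw the two parts of $T=(\tilde\alpha,\tilde\beta)$ independently:
$$\tilde\alpha\sim\mathcal N(B\alpha_h,\Sigma),\quad \Sigma=\delta\Big(\frac Ip+\frac{A^2}{k}\Big),\qquad \tilde\beta\sim\mathcal N(\beta_h,\delta/b).\tag{6}$$
4. Publish a dataset in $\mathcal X_R$ whose classifier is nearest to $T$, up to an additive $\sqrt\delta$, in the norm $(|\alpha|^2+b\beta^2)^{1/2}$.

The kink of the hinge loss makes the classifier very sensitive to the records. However, the classifier lies close to a subspace of dimension at most $k$, and (6) concentrates extra noise there. That subspace is itself private. A central step of the proof shows that the leakage from using it is covered by the first term of $J$.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $0<\delta\le\theta q/1300$.*

*(i) The mechanism above, run with $\delta/C$ in place of $\delta$, has error at most $\delta$ and leakage at most $CJ(\delta)$.*

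*(ii) Every mechanism with error at most $\delta$ has leakage at least $cJ(\delta)$. This holds as soon as some function $\hat\alpha(T)$ satisfies $\mathbb E|\hat\alpha-\alpha^*|^2\le\delta$ on $\mathcal X_R$.*

*Proof.* See Appendices B and C. ∎

Publishing a fixed dataset has error $O(\theta q)$ and no leakage. Up to a constant, the theorem therefore covers every nontrivial accuracy. It also solves the weighted problem.

**Corollary 2.3.** *Under Assumption 2.1, with loss (5) and $\Lambda=\lambda q$, for every $\lambda>0$,*
$$\mathcal V(\lambda)\asymp\theta\min\Big\{\Lambda,\ p\sqrt\Lambda+\min\big\{(p\Lambda)^{2/3},\,(q\Lambda)^{2/3},\,(\theta qR^2)^{2/5}\Lambda^{4/5}\big\}\Big\}.$$

*Proof.* See Appendix D. ∎

To compare with earlier mechanisms, define
$$J'(\delta)=\frac{\theta^2qp^2}{\delta}+\frac{\theta^3q^2pk}{\delta^2}\ \ge\ J(\delta).$$

**Proposition 2.4.** *Under the hypotheses of Theorem 2.2, suppose that $\mathbb E|\hat\alpha-\alpha^*|^2\le\delta$ on $\mathcal X_R$.*

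*(i) If $T=(x_i+n_i)_{i\le q}$ with i.i.d. noise, and $\hat\alpha$ is any function of $T$, then the leakage is at least $c\,qJ'(\delta)$.*

*(ii) If $T=\hat\alpha\sim\mathcal N(m(X),\Sigma_0)$, with $m$ continuously differentiable and $\Sigma_0\succ0$ fixed, then the leakage is at least $cJ'(\delta)$.*

*Proof.* See Appendix E. ∎

Up to a constant, our mechanism thus leaks no more about the entire dataset than the best i.i.d. noise leaks about each single record.

**Remark 2.1.** The correlated noise of [1, Theorem 2.10] preserves the classifier exactly. By Theorem 2.2(ii), this is impossible with finite leakage. There is no conflict: [1] computes the Fisher information only along the subspace that carries the noise, and every $\alpha^{*\top}x_i$ is disclosed exactly.

**Remark 2.2.** The loss (5) measures the classifier only. The quality measure in [1] also includes the slack variables, which describe individual records and are not used for prediction. Our mechanism needs a curator who holds all the records, and its output is tailored to (2). We make no differential privacy claim for it.

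### 2.4 Optimization-Based Machine Learning

Now let $\mathcal X\subset\mathbb R^d$ be compact, let the outputs range over a separable metric space, and let $\Delta\ge0$ be jointly continuous. This covers the error of any learning rule that depends continuously on its data. For a probability measure $\mu$ on $\mathcal X$, define
$$e(\mu,z)=\inf\Big\{\int\big(4\nabla u^\top\Pi^{-1}\nabla u+\lambda\Delta(x,z)u^2\big)\,d\mu\ :\ u\in C^1(\mathbb R^d),\ \int u^2d\mu=1\Big\}.$$
This is the ground-state energy of a Schrödinger form weighted by $\mu$, with the loss as its potential.

**Theorem 2.5.** *For every positive definite $\Pi$ and $\lambda>0$,*
$$\mathcal V(\lambda)=\sup_\mu\ \inf_z\ e(\mu,z).$$
*Mechanisms with finitely many outputs come arbitrarily close to this value.*

*Proof.* See Appendix F. ∎

Formally, Lebesgue measure and quadratic loss give the harmonic oscillator, whose squared ground state is the Gaussian density of [1].

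## 3 Illustrative Examples

First consider objective (1) with $\Pi=I$, for records with at most $m$ nonzero features. Gaussian noise costs $2p\sqrt\lambda$ per record. By Theorem 2.1, the optimum is of order $m\sqrt\lambda$ per record. For records in an $\ell_1$ ball of radius $r$, our cost per record is at most $3\sqrt2\,r\lambda^{3/4}$ in every dimension.

Next consider classification with $R=1$, $\theta=256/q$, and $q\ge p$. This is the averaged hinge loss with constant regularization. Theorem 2.2 gives three regimes:

| Error | Optimal leakage |
|---|---|
| $p^{-2/3}\le\delta\le c$ | $p^2/(q\delta)$ |
| $p^{-1}\le\delta\le p^{-2/3}$ | $1/(q\delta^4)$ |
| $\delta\le p^{-1}$ | $p^2/(q\delta^2)$ |

For large $p$ and $\delta=p^{-2/3}$, the optimum is of order $p^{8/3}/q$. Gaussian output perturbation with a fixed covariance leaks at least $cp^3/q$, and i.i.d. noise leaks at least $cp^3$.

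## 4 Conclusions and Future Work

We determined, up to absolute constants, the Fisher information that a dataset must disclose in order to reproduce a support vector machine. The optimum is reached by noise whose covariance follows the data, and it is smaller than that of any i.i.d. noise by a factor of order at least $q$. Sharp constants remain open, as does the optimal leakage about the least protected record. We have also not studied the running time of Step 4, which uses no private data.

## Appendix A: Proof of Theorem 2.1

**The van Trees inequality.** We recall the form we need [14], [15]. Let $\psi_t$ be a regular family with Fisher information $\mathcal I_t$, where $t$ ranges over a box with side lengths $l_j$. Give $t$ the prior density $\varphi^2$, where $\varphi$ is the normalized product of half-period cosines vanishing on the boundary. Then every estimator satisfies
$$\mathbb E(\hat t_j-t_j)^2\ge\frac1{\mathbb E(\mathcal I_t)_{jj}+4\pi^2/l_j^2}.\tag{7}$$
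Indeed, we may clip $\hat t$ to the box. With $\Psi=\varphi\psi$, integration by parts gives
$$1=\iint(\hat t_j-t_j)\,\partial_j(\Psi^2)\le2\|(\hat t_j-t_j)\Psi\|_{L^2}\|\partial_j\Psi\|_{L^2}.$$
Since $\langle\psi_t,\partial_j\psi_t\rangle=0$, the quantity $4\|\partial_j\Psi\|_{L^2}^2$ is the denominator in (7).

**Lower bound.** Fix $x\in\mathcal X$. The box with opposite corners $0$ and $x$ lies in $\mathcal X$. Apply (7) in the coordinates with $x_j\neq0$, and write $g_j=4\pi^2/x_j^2$ and $I_j=\mathbb E(\mathcal I_t)_{jj}$. The average of the objective in (4) is at least
$$\sum_{j:\,x_j\ne0}\Big(\frac{I_j}{\vartheta_j}+\frac{\lambda}{I_j+g_j}\Big).$$
If $g_j\ge\sqrt{\lambda\vartheta_j}$, the $j$th term increases in $I_j$, so it is at least $\lambda x_j^2/(4\pi^2)$. Otherwise it is at least $2\sqrt{\lambda/\vartheta_j}-g_j/\vartheta_j\ge\sqrt{\lambda/\vartheta_j}$. Hence $\mathcal V\ge\Phi/(4\pi^2)$.

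For $\mathcal X=\mathbb R^d$, rotate so that $\Pi$ is diagonal and let every $x_j\to\infty$. This gives $\mathcal V\ge2\sum_j\sqrt{\lambda/\vartheta_j}$, which is the value of (1) at the Gaussian noise.

**Upper bound.** Both terms of the objective add over independent coordinates, so consider one coordinate and put $v=x^2/(4\sigma^2)$. The root density is $(1+v^2)^{-1/2}$ on the atom. On the line, it is $v(1+v^2)^{-1/2}$ times the root density of $\mathcal N(x,\sigma^2)$. This family is regular, and $(dv/dx)^2=v/\sigma^2$. Therefore
$$\sigma^2\mathcal I=\frac{4v}{(1+v^2)^2}+\frac{v^2}{1+v^2},\qquad \frac{\mathbb E(Z-x)^2}{\sigma^2}=\frac{4v+v^2}{1+v^2}.$$
The objective is $\sqrt{\lambda/\vartheta}$ times the sum of these two expressions. That sum is at most $(8v+2v^2)/(1+v^2)\le\min\{9v,6\}$. The objective is thus at most $3\min\{\lambda x^2,2\sqrt{\lambda/\vartheta}\}$. ∎

## Appendix B: Proof of Theorem 2.2(i)

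We show that the mechanism with parameter $\delta$ has error at most $C\delta$ and leakage at most $CJ(\delta)$. This suffices, because $J(\delta/C)\le C^4J(\delta)$ for $C\ge1$. Note that $h\le1$ and $k\ge1$.

Fix $X\in\mathcal X_R$. A dot denotes the derivative in the direction of a standard Gaussian matrix $G\in\mathbb R^{q\times p}$ with rows $G_i$. Then $\operatorname{Tr}\mathcal I(X)$ is the expectation $\mathbb E_G$ of the Fisher information in direction $G$.

**Step 1: Smoothing.** Write $w=(\alpha,\sqrt\rho\,\beta)$ and $u_i=y_i(x_i,\rho^{-1/2})$. The objective of (2) is
$$F(w)=\tfrac12|w|^2+\sum_i\ell(1-w^\top u_i).$$
Let $F_h$ be its smoothed version, with minimizer $w_h$. Put $\zeta_i=1-w_h^\top u_i$, $\omega_i=\ell_h'(\zeta_i)$, and $\kappa_i=\ell_h''(\zeta_i)$.

We have $\ell(\zeta-h)\le\ell_h(\zeta)\le\ell(\zeta)$ and $0\le\kappa_i\le C\theta/h$. The inequality $(\ell')^2\le\theta^2+2\rho\ell$ holds almost everywhere, and it passes to $\ell_h$ by Jensen's inequality. Since $F_h(w_h)\le F_h(0)\le\frac32\theta q$, we obtain
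$$|w_h|^2\le3\theta q,\qquad|\omega|^2\le4\theta^2q.\tag{8}$$

Next, $\rho\zeta_+\le\theta\zeta_+\le\ell_h(\zeta)+\theta$, so
$$\ell(\zeta)-\ell_h(\zeta)\le h(\theta+\rho\zeta_+)\le h(2\theta+\ell_h(\zeta)).$$
Strong convexity and $F(w^*)\ge F_h(w_h)$ now give
$$|w_h-w^*|^2\le2\big(F(w_h)-F_h(w_h)\big)\le7h\theta q=7\delta.\tag{9}$$

**Step 2: Sensitivity of the minimizer.** By the implicit function theorem, $w_h$ is smooth in $X$. Differentiating $w_h=\sum_i\omega_iu_i$ gives
$$H\dot w_h=\sum_i\omega_iy_i(G_i,0)-\sum_i\kappa_iy_i(\alpha_h^\top G_i)u_i,\qquad H=I+\sum_i\kappa_iu_iu_i^\top.$$
The first sum has covariance at most $|\omega|^2I$. The second has covariance
$$|\alpha_h|^2\sum_i\kappa_i^2u_iu_i^\top\preceq C(\theta^2q/h)H.$$
Since $H\succeq I$, it follows that
$$\mathbb E_G\,\dot w_h\dot w_h^\top\preceq MI,\qquad M=C\theta^2q/h=C\theta^3q^2/\delta.\tag{10}$$

**Step 3: Sensitivity of the cutoffs.** Let $\sigma_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $S$. We have $\operatorname{rank}S\le\min\{p,q\}$ and $\operatorname{Tr}S\le qR^2$, so at most $k$ eigenvalues exceed $s$. Hence $A$ and $B$ have rank at most $k$, and $\operatorname{Tr}\Sigma\le2\delta$. Also $AB=B$.

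In the eigenbasis, $\dot S_{jl}=\langle Gv_j,Xv_l\rangle+\langle Gv_l,Xv_j\rangle$. The vectors $Gv_j$ are independent standard Gaussians. The vectors $Xv_j$ are orthogonal, with squared norms $\sigma_j$. Therefore
$$\mathbb E_G\,\dot S_{jl}\dot S_{jm}=\mathbf 1_{l=m}(1+\mathbf 1_{j=l})(\sigma_j+\sigma_l).\tag{11}$$

The Daleckii–Krein formula [20, Section V.3] states that, for smooth $f$, the derivative of $f(S)$ has entries $f[\sigma_j,\sigma_l]\dot S_{jl}$. Here $f[\cdot,\cdot]$ is the divided difference, equal to $f'$ on the diagonal. Both of our cutoffs satisfy
$$|f[\sigma,\sigma']|\le\frac C{\sigma+\sigma'+s},\qquad f[\sigma,\sigma']=0\ \text{ if }\sigma,\sigma'\le s.\tag{12}$$
To check the first claim, let $\sigma\ge\sigma'$. If $\sigma\le8s$, use $|f'|\le C/s$. If $\sigma>8s$, then either $\sigma'\ge4s$ and the divided difference vanishes, or $\sigma-\sigma'\ge\sigma/2$.

At most $2pk$ pairs $(j,l)$ have a nonzero divided difference. By (11) and (12),
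$$\mathbb E_G\|\dot A\|_F^2\le Cpk/s.\tag{13}$$
Write $\alpha_h=X^\top\nu$ with $\nu_i=y_i\omega_i$. The cross terms vanish by (11), and $X(S+sI)^{-1}X^\top\preceq I$. Hence
$$\mathbb E_G|\dot B\alpha_h|^2\le C\sum_{j,l}\frac{(v_l^\top\alpha_h)^2}{\sigma_l+s}=Cp\,\nu^\top X(S+sI)^{-1}X^\top\nu\le Cp\theta^2q.\tag{14}$$

**Step 4: Leakage of $\tilde\alpha$.** The mean and the positive definite covariance in (6) are continuously differentiable in $X$, so the family is regular. Its Fisher information in direction $G$ is
$$\big|\Sigma^{-1/2}(\dot B\alpha_h+B\dot\alpha_h)\big|^2+\tfrac12\big\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\big\|_F^2.$$
We use the bounds $\|\Sigma^{-1/2}\|^2\le p/\delta$ and $\|\Sigma^{-1/2}A\|^2\le k/\delta$. By (14),
$$\mathbb E_G|\Sigma^{-1/2}\dot B\alpha_h|^2\le C\theta^2qp^2/\delta.$$
By $B=AB$ and (10),
$$\mathbb E_G|\Sigma^{-1/2}B\dot\alpha_h|^2\le\frac k\delta M\operatorname{Tr}(B^2)\le C\theta^3q^2k^2/\delta^2.$$
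Finally, $\dot\Sigma=(\delta/k)(\dot AA+A\dot A)$, so (13) gives
$$\mathbb E_G\big\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\big\|_F^2\le\frac{4p}{k}\,\mathbb E_G\|\dot A\|_F^2\le\frac{Cp^2}{s}=\frac{C\theta^2qp^2}{\delta}.$$
The leakage of $\tilde\alpha$ is therefore at most $CJ(\delta)$.

**Step 5: The offset.** We claim that
$$b\,\mathbb E_G\dot\beta_h^2\le CM,\qquad b(\beta_h-\beta^*)^2\le C\delta.\tag{15}$$
If $b\le\rho$, this follows from (9) and (10). Otherwise $b\le\min\{\theta,R^{-2}\}$. Differentiating $\rho\beta_h=\sum_iy_i\omega_i$ gives
$$\dot\beta_h=-\sum_i\frac{\kappa_i}{\rho+\sum_l\kappa_l}\big(\dot\alpha_h^\top x_i+\alpha_h^\top G_i\big).$$
The weights are nonnegative and sum to at most one. Thus $\mathbb E_G\dot\beta_h^2\le2MR^2+6\theta q$, which proves the first claim.

For the second, suppose that $\beta_h>\beta^*+R|\alpha_h-\alpha^*|+h$. Let $\zeta_i^*$ and $\omega_i^*$ be as in (3). Then $\zeta_i<\zeta_i^*-h$ when $y_i=1$, and $\zeta_i>\zeta_i^*+h$ when $y_i=-1$. Since $\omega_i$ is an average of $\ell'$ over $[\zeta_i-h,\zeta_i]$, convexity gives $y_i\omega_i\le y_i\omega_i^*$ for every $i$. Summing yields $\beta_h\le\beta^*$, a contradiction. The opposite inequality is excluded in the same way, so
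$$|\beta_h-\beta^*|\le R|\alpha_h-\alpha^*|+h.$$
Together with (9) and $\theta h^2\le\delta$, this proves (15).

The leakage of $\tilde\beta$ is $(b/\delta)\,\mathbb E_G\dot\beta_h^2\le CM/\delta\le CJ(\delta)$.

**Step 6: Error.** The matrix $I-B$ vanishes on eigenvectors with $\sigma_j\ge4s$. Hence
$$|(I-B)\alpha_h|^2=|(I-B)X^\top\nu|^2\le4s|\nu|^2\le16\delta.$$
Let $N$ be the distance from $T$ to $(\alpha^*,\beta^*)$ in the norm $(|\alpha|^2+b\beta^2)^{1/2}$. The last bound, (9), (15), and $\operatorname{Tr}\Sigma\le2\delta$ give $\mathbb EN^2\le C\delta$.

To choose the published dataset measurably, fix a sequence in $\mathcal X_R$ whose classifiers are dense among all classifiers of datasets in $\mathcal X_R$. Publish the first term whose classifier's distance to $T$ exceeds the infimum by less than $\sqrt\delta$. This classifier is within $2N+\sqrt\delta$ of $(\alpha^*,\beta^*)$, so the error is at most $C\delta$. ∎

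## Appendix C: Proof of Theorem 2.2(ii)

Let $L$ be the leakage and let $e_1,\dots,e_p$ be any orthonormal basis. We construct smooth families $X(t)\in\mathcal X_R$, indexed by
$$t\in[-\tau,\tau]^r,\qquad\tau^2=2\pi^2\delta/r,$$
in which the $t_j$ are coordinates of $\alpha^*(X(t))$ up to known shifts. Then $t$ can be estimated with mean square error at most $\delta$. Summing (7) and using the Cauchy–Schwarz inequality gives $\delta\ge r^2/(\sup_t\operatorname{Tr}\mathcal I_t+r\pi^2/\tau^2)$. If $D_t$ is the Jacobian of $X(t)$, then $\mathcal I_t=D_t^\top\mathcal I(X(t))D_t$. Therefore
$$\frac{r^2}{2\delta}\le\sup_t\operatorname{Tr}\mathcal I_t\le L\sup_t\|D_t\|^2.\tag{16}$$

Each family has $n\in[q/4,q]$ *active* records, half with each label. Put $a^2=n\theta/4$. The hypotheses give
$$\theta q/16\le a^2\le\theta q/4,\qquad aR\ge4,\qquad|t|^2\le r\tau^2=2\pi^2\delta\le a^2/4.$$
The remaining records are fixed at $y_ix_i=(4/a)e_1$. In both families we verify (3) with $\beta=0$ and $e_1^\top\alpha\ge a/2$. The fixed records then have $\zeta_i<0$ and weight zero. The active records will have $\zeta_i=0$, so their weights may be anywhere in $[0,\theta]$. Let $q_0$ be the size of the smaller class.

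**First family.** Take $n=2q_0$, $r=p$, and $\alpha=ae_1+\sum_jt_je_j$. For active records, put
$$y_ix_i=\alpha/|\alpha|^2,\qquad\omega_i=|\alpha|^2/n.$$
Then $|x_i|\le2/a\le R$, $\zeta_i=0$, and $\omega_i\le9\theta/16$, so (3) holds. The Jacobian of $\alpha\mapsto\alpha/|\alpha|^2$ has norm $|\alpha|^{-2}\le4/a^2$. Hence $\|D_t\|^2\le16n/a^4$, and (16) gives
$$L\ge\frac{p^2a^4}{32n\delta}\ge c\,\frac{\theta^2qp^2}{\delta}.$$

**Second family.** Take $r=\max\{1,\lfloor k/(1024\pi^2)\rfloor\}$. Then $r\ge ck$, $r\le p/2$, and $2r\le q_0$. Form $2r$ groups indexed by $(j,\pm)$, each with $\lfloor q_0/(2r)\rfloor$ records of each label. Their total size $n$ is at least $q_0$. Put
$$\eta=\frac{r\tau}{a^2},\qquad\alpha=ae_1+\sum_{j=1}^rt_je_{j+1}.$$
For records in group $(j,\pm)$, put
$$y_ix_i=\frac{1\mp\eta t_j}{a}\,e_1\pm\eta\,e_{j+1},\qquad\omega_i=\omega_0\pm\frac{rt_j}{n\eta},\qquad\omega_0=\frac{a^2+|t|^2}{n}.$$

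*The records lie in the ball.* We have $|\eta t_j|\le r\tau^2/a^2\le1/4$ and $\eta^2=2\pi^2r\delta/a^4$. If $r=1$, then $\eta^2\le1/(4a^2)\le R^2/2$. If $r>1$, then $r\le\theta^2q^2R^2/(1024\pi^2\delta)$, and again $\eta^2\le R^2/2$. Thus $|x_i|^2\le25/(16a^2)+R^2/2\le R^2$.

*The classifier is $(\alpha,0)$.* Direct substitution gives $\zeta_i=0$. Since $\omega_0\in[\theta/4,5\theta/16]$ and $r|t_j|/(n\eta)\le\theta/4$, the weights lie in $[0,\theta]$. Each group is balanced, so $\sum_i\omega_iy_i=0$. The $e_{j+1}$ coordinate of $\sum_i\omega_iy_ix_i$ is $\frac n{2r}\cdot\frac{2rt_j}{n\eta}\cdot\eta=t_j$. Its $e_1$ coordinate is $(n\omega_0-|t|^2)/a=a$. This verifies (3).

The columns of $D_t$ are supported on disjoint sets of records, so
$$\|D_t\|^2=\frac nr\cdot\frac{\eta^2}{a^2}=\frac{2\pi^2n\delta}{a^6}.\tag{17}$$
By (16),
$$L\ge\frac{r^2a^6}{4\pi^2n\delta^2}\ge c\,\frac{\theta^3q^2k^2}{\delta^2}.$$
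Averaging the bounds from the two families gives $L\ge cJ(\delta)$. ∎

## Appendix D: Proof of Corollary 2.3

Put $\varepsilon=\delta/(\theta q)$. Then $J(\delta)+\lambda\delta=\theta f(\varepsilon)$, where
$$f(\varepsilon)=\frac{p^2}{\varepsilon}+\min\Big\{\frac{p^2}{\varepsilon^2},\frac{q^2}{\varepsilon^2},\frac{(\theta qR^2)^2}{\varepsilon^4}\Big\}+\Lambda\varepsilon.$$
Balancing each decreasing term against $\Lambda\varepsilon$ shows that $f^*=\min_{\varepsilon>0}f(\varepsilon)$ is of the order of the second entry of the outer minimum in the corollary. It remains to show that $\mathcal V\asymp\theta\min\{\Lambda,f^*\}$.

Every classifier satisfies $|\alpha^*|^2+\rho\beta^{*2}\le3\theta q$. It also satisfies $|\beta^*|\le1+R|\alpha^*|$. Otherwise all records with label $\operatorname{sign}\beta^*$ would have weight zero, contradicting (3). Publishing a fixed dataset therefore has error at most $C\theta q$, so $\mathcal V\le C\theta\Lambda$. If $f$ is minimized at some $\varepsilon\le1/1300$, Theorem 2.2(i) gives $\mathcal V\le C\theta f^*$. If not, then $f^*\ge\Lambda/1300$ and the previous bound suffices.

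Conversely, a mechanism with value at most $v>0$ has leakage at most $v$ and error at most $\delta=v/\lambda$. If $\delta>\theta q/1300$, then $v\ge c\theta\Lambda$. Otherwise Theorem 2.2(ii) gives $v\ge c(J(\delta)+\lambda\delta)\ge c\theta f^*$. ∎

## Appendix E: Proof of Proposition 2.4

We use the two families of Appendix C with suitable bases.

(i) Let $\mathcal I_0$ be the Fisher information of the noise. Then $\mathcal I=I_q\otimes\mathcal I_0$ and $L=q\operatorname{Tr}\mathcal I_0$. In the first family,
$$\operatorname{Tr}\mathcal I_t\le\frac{16n}{a^4}\operatorname{Tr}\mathcal I_0\le\frac{16L}{a^4}.$$
The first inequality of (16) gives $L\ge c\theta^2q^2p^2/\delta$.

In the second family, choose $e_1$ to be an eigenvector of $\mathcal I_0$ with least eigenvalue. Each active record depends on a single $t_j$, with derivative $\pm(\eta/a)e_1$. Hence
$$\operatorname{Tr}\mathcal I_t=\frac{n\eta^2}{a^2}\,e_1^\top\mathcal I_0e_1\le\frac{\eta^2L}{pa^2}.$$
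By (16), $L\ge pra^6/(4\pi^2\delta^2)\ge c\theta^3q^3pk/\delta^2$. The two bounds give $L\ge cqJ'(\delta)$.

(ii) The first term of $J'$ follows from Theorem 2.2(ii). For the second, the error bound gives $\operatorname{Tr}\Sigma_0\le\delta$ and $|m-\alpha^*|^2\le\delta$. In the second family, choose $e_2,\dots,e_{r+1}$ to be eigenvectors for the $r$ least eigenvalues of $\Sigma_0$. Since $r\le p/2$, these eigenvalues are at most $2\delta/p$.

Let $m_j(t)=e_{j+1}^\top m(X(t))$. Integration by parts against the prior of (7), followed by the Cauchy–Schwarz inequality, gives
$$\Big|\mathbb E\sum_j\partial_j(m_j-t_j)\Big|\le\sqrt{\delta\cdot r\pi^2/\tau^2}=r/\sqrt2.$$
Thus $\sum_j\partial_jm_j\ge r/4$ at some $t$. At that point,
$$\operatorname{Tr}\mathcal I_t\ge\frac p{2\delta}\sum_j(\partial_jm_j)^2\ge\frac{pr}{32\delta}.$$
Dividing by (17) gives $L\ge c\theta^3q^2pk/\delta^2$. ∎

## Appendix F: Proof of Theorem 2.5

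Write $Q_z[u]=4\nabla u^\top\Pi^{-1}\nabla u+\lambda\Delta(\cdot,z)u^2$, which is a continuous function on $\mathcal X$.

**Lower bound.** Fix a mechanism and $\varepsilon>0$. Since $\mathcal X$ is compact, $z\mapsto\Delta(\cdot,z)$ is continuous into $C(\mathcal X)$. We can therefore partition the outputs into countably many Borel sets $\mathcal Z_l$, with points $z_l$, such that $|\Delta(x,z)-\Delta(x,z_l)|\le\varepsilon$ on $\mathcal X\times\mathcal Z_l$.

Let $(f_{lm})_m$ be an orthonormal basis of the $L^2$ functions supported on the event $\{Z\in\mathcal Z_l\}$. The functions $u_{lm}(x)=\langle\psi_x,f_{lm}\rangle$ are continuously differentiable. By Parseval's identity,
$$\sum_mu_{lm}(x)^2=\mathbb P_x(Z\in\mathcal Z_l),\qquad\sum_{l,m}4\nabla u_{lm}\nabla u_{lm}^\top=\mathcal I.$$
The objective in (4) is thus at least $\sum_{l,m}Q_{z_l}[u_{lm}]-\lambda\varepsilon$ at every $x\in\mathcal X$. Integrate against any $\mu$ and use $\sum_{l,m}u_{lm}^2=1$. The result is at least $\inf_ze(\mu,z)-\lambda\varepsilon$. Now let $\varepsilon\to0$.

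**Upper bound.** Let $v>\sup_\mu\inf_ze(\mu,z)$. Let $\mathcal K\subset C(\mathcal X)$ be the convex cone of finite sums of functions $Q_z[u]-vu^2$.

Suppose that $\mathcal K$ misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ then has nonnegative integral on all of $\mathcal K$. This means $\inf_ze(\mu,z)\ge v$, a contradiction. Hence there are finitely many $u_l$ and $z_l$ with
$$\sum_lQ_{z_l}[u_l]<v\sum_lu_l^2\quad\text{on }\mathcal X.$$

Replace each $u_l$ by $\sqrt{u_l^2+\varepsilon}$. This does not increase the gradient terms. By compactness, the strict inequality persists for small $\varepsilon>0$.

Now publish $z_l$ with probability $u_l(x)^2/|u(x)|^2$, where $u=(u_l)_l$. The root density $u/|u|$ is continuously differentiable, and $|\partial(u/|u|)|\le|\partial u|/|u|$ in every direction. Apply this along the columns of $\Pi^{-1/2}$ and sum the squares. The objective in (4) is then at most $|u|^{-2}\sum_lQ_{z_l}[u_l]<v$ on $\mathcal X$. ∎
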